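# The Bias of Randomized Linear Programming Bid Prices as Estimates of Optimal Displacement Costs

Claude

*Autonomous unpublished manuscript*

*The randomized linear programming (RLP) method forms network bid prices by averaging the dual prices of linear programs with simulated demand. Talluri and van Ryzin (1999) gave conditions under which this average is unbiased for the gradient of the expected perfect information revenue, a surrogate for the value function. We determine its bias for the marginal values of the optimal value function itself. Requests are assumed independent across the k remaining periods, with probabilities bounded away from zero. On totally unimodular networks, the bias is $O(k^{-1/2})$, uniformly over all capacities at distance at least a constant times $(\log k)^4$ from finitely many hyperplanes that depend only on the network. Fares may be tied, and the deterministic linear program may be degenerate. In the worst case, no vector of bid prices achieves a better rate. On general networks, we identify an additional bias term to the same accuracy, and we show that it vanishes for all fares if and only if the network is totally unimodular.*

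A bid price is meant to measure the revenue lost by giving up a seat. In a network this quantity is defined by a dynamic program too large to solve, so bid prices are computed from approximations. This paper asks how close the prices of one standard approximation, the RLP method, come to the exact values.

## 1. INTRODUCTION AND OVERVIEW

We use the model of Talluri and van Ryzin (1999). A network has $m$ legs and $n$ itineraries. Itinerary $j$ has fare $r^j>0$ and a nonzero incidence vector $A^j\in\{0,1\}^m$, the $j$th column of a matrix $A$. Superscripts index components, $e^i$ is the $i$th unit vector, and $\bar r=\max_j r^j$.

Periods are counted backward, and at most one request arrives in each. Let $Y_t$ be the vector of total demands in periods $t,\dots,1$. When $k$ periods remain, we write $Y=Y_k$. Let $J_k(x)$ be the optimal expected revenue from capacities $x\in\mathbb Z^m_+$. In period $k+1$, it is optimal to accept a feasible request for itinerary $j$ when its fare covers the *displacement cost*

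$$\Delta_k^j(x)=J_k(x)-J_k(x-A^j).$$

A bid price control replaces this cost by $\mu^\top A^j$ for some vector $\mu$ of leg prices.

### 1.1 The RLP Method and Earlier Work

Define

$$v(x,Y)=\max\{r^\top y:\ Ay\le x,\ 0\le y\le Y\}, \tag{1}$$

and let $\mu(x,Y)\in[0,\bar r]^m$ be any selection of optimal dual prices for the capacity constraints. The deterministic linear programming (DLP) method uses $\mu(x,EY)$. The RLP method, which goes back to Smith and Penn (1988), averages $N$ independent samples of $\mu(x,Y)$.

The main theorem of Talluri and van Ryzin (1999) states that $E\mu(x,Y)=\nabla_xEv(x,Y)$ under two conditions. Demand must be continuously distributed, and $x$ must avoid the proper subspaces spanned by columns of $A$. Here $Ev(x,Y)$ is the expected perfect information (PI) revenue. The further step from the PI gradient to the displacement costs is left heuristic.

Later work developed the theory in several directions. Topaloglu (2009) proved asymptotic optimality of the revenue earned by RLP, and Kunnumkal, Talluri, and Topaloglu (2012) extended the method to no-shows. Terça and Wozabal (2021) gave envelope theorems for derivatives of multistage stochastic linear programs. Besbes, Kanoria, and Kumar (2022) proved regret bounds for a related policy that compares simulated hindsight values.

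The closest results on $J_k$ itself are the bounded regret theorems of Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021), recently extended by Li and Zhang (2026). They give

$$0\le Ev(x,Y)-J_k(x)\le C. \tag{2}$$

Taking differences in Eq. 2 leaves an error of order one, which is also the order of the displacement costs. These bounds therefore do not show that RLP prices approach the correct values.

### 1.2 Summary of Results

Let $\delta(x)$ be the distance, in the maximum norm, from $x$ to the union of the proper subspaces spanned by columns of $A$ and unit vectors. If every leg carries a single-leg itinerary, then $\delta(x)>0$ is exactly the subspace condition of Talluri and van Ryzin.

Suppose requests are independent with probabilities bounded below, and $A$ is totally unimodular. Theorem 1 shows that, for all $k\ge1$ and all $x\ge A^j$,

$$\bigl|\Delta_k^j(x)-E\mu(x,Y)^\top A^j\bigr|\le C\Bigl(k^{-1/2}+e^{-c\,\delta(x)^{1/4}}\Bigr). \tag{3}$$

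The earlier theorem is an exact identity for the surrogate. Equation 3 is an error bound for the quantity that determines optimal decisions, and it covers the integer demand that the earlier theorem excludes. It does not require the DLP to be nondegenerate.

The main step holds on every network. We construct a bounded function $\rho$ such that

$$J_k(x)=E\bigl[v(x,Y)-\rho(\mu(x,Y),x)\bigr]+O\Bigl(k^{-1/2}+e^{-c\,\delta(x)^{1/4}}\Bigr).$$

This replaces the bounded error in Eq. 2 by one that vanishes as $k$ and $\delta(x)$ grow.

Section 2 proves these statements and shows that neither term in Eq. 3 can be dropped, whatever bid prices are used. Section 3 treats networks that are not totally unimodular, and Section 4 concludes.

## 2. BIAS OF THE RLP ESTIMATOR

Let $p_t^j$ be the probability of a request for itinerary $j$ in period $t$, with $j=0$ denoting no request. We use two conditions.

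**CONDITION 1.** *Requests in different periods are independent, and $p_t^j\ge p>0$ for all $t\ge1$ and $j=0,\dots,n$.*

**CONDITION 2.** *The matrix $A$ is totally unimodular.*

Condition 1 is assumed throughout. Probabilities given for a finite horizon may be extended in any way that satisfies it. Condition 2 is used only where stated. It holds for a single hub when each itinerary uses at most one inbound and one outbound leg, and for a line when itineraries use consecutive legs.

The letters $c$ and $C$ denote positive constants that depend only on $(A,r,p)$ and may change from line to line. With the same convention, $\varphi(h)=\exp(-ch^{1/4})$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the $\ell_1$ norm.

Our main result is Theorem 1, which follows seven lemmas. The idea is to wait until the demand observed so far determines $\mu(x,Y)$. We show that this time can be reached at almost no cost, and that the least expected regret afterward is nearly a function of $\mu(x,Y)$ and a residue class of $x$.

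### 2.1 Proof of the Bias Bound

**Dual prices and margins.** For $\mu\ge0$, put $f^j=r^j-\mu^\top A^j$ and

$$L(x,\mu,Y)=\mu^\top x+\sum_jY^j(f^j)^+ .$$

By duality, $v(x,Y)=\min_{\mu\ge0}L(x,\mu,Y)$. Truncating prices at $\bar r$ does not increase $L$, so we consider only $\mu\in[0,\bar r]^m$. If $y$ is feasible in Eq. 1 with slack $s=x-Ay$, then

$$L(x,\mu,Y)-r^\top y=\sum_j\bigl[(f^j)^+(Y^j-y^j)+(f^j)^-y^j\bigr]+\mu^\top s. \tag{4}$$

Let $S_+,S_0,S_-$ be the sets of itineraries with $f^j$ positive, zero, and negative, and let $I=\{i:\mu^i=0\}$. By Eq. 4, the capacities at which $\mu$ is optimal form the polyhedron

$$\mathcal C_\mu(Y)=\bigl\{Ay+s:\ 0\le y\le Y,\ y^j=Y^j\text{ on }S_+,\ y^j=0\text{ on }S_-,\ s\ge0,\ s^i=0\text{ off }I\bigr\}. \tag{5}$$

For $x\in\mathcal C_\mu(Y)$, the representations $x=Ay+s$ in Eq. 5 are exactly the optimal solutions. The *free slacks* of a representation are $y^j$ and $Y^j-y^j$ for $j\in S_0$, and $s^i$ for $i\in I$.

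Let $M_\mu(x,Y)$ be the distance from $x$ to $\mathbb R^m\setminus\mathcal C_\mu(Y)$. If $\psi_Y$ is the support function of $\mathcal C_\mu(Y)$, then $M_\mu(x,Y)=\bigl(\inf_{\|d\|=1}[\psi_Y(d)-d^\top x]\bigr)^+$. Since $|d^\top A^j|\le1$ for such $d$,

$$|M_\mu(x,Y)-M_\mu(x',Y')|\le|x-x'|+\|Y-Y'\|. \tag{6}$$

Call $\mu$ *basic* if the vectors $A^j$ $(j\in S_0)$ and $e^i$ $(i\in I)$ span $\mathbb R^m$. There are finitely many basic vectors. If $M_\mu(x,Y)>0$, then $\mu$ is basic. It is also the unique dual solution, because $v(\cdot,Y)$ is affine near $x$. In the other direction, for basic $\mu$, the spanning property gives

$$M_\mu(x,Y)\ge ch\quad\text{if $x$ has a representation with all free slacks at least }h. \tag{7}$$

Define the *margin* of a demand realization by

$$M(x,Y)=\min\Bigl\{k,\ \max_{\mu\text{ basic}}M_\mu(x,Y)\Bigr\}.$$

We first select primal solutions that are stable and have large free slacks. We use Theorem 2.4 of Mangasarian and Shiau (1987): if two solvable linear programs differ only in their right-hand sides, each optimal solution of one is within a constant times that difference of an optimal solution of the other. The constant does not depend on the right-hand sides.

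**LEMMA 1.** *There is a selection $y(x,Y)$ of optimal solutions of Eq. 1, defined for real $x,Y\ge0$, such that*

*(a) $\|y(x,Y)-y(x,Y')\|\le C\|Y-Y'\|$;*

*(b) if $M_\mu(x,Y)\ge h>0$ and $\min_jY^j\ge h$, then the free slacks of $y(x,Y)$ are at least $ch$.*

*Proof.* For each of the $2n+m$ constraints, take the feasible point that lexicographically maximizes revenue, then the slack of that constraint, then $y^1,\dots,y^n$. The edges of the feasible polytopes have finitely many directions, independent of $(x,Y)$. Hence one fixed linear objective orders the endpoints of every edge in this lexicographic way, and the chosen point is its unique maximizer. By the cited theorem, the point is Lipschitz in $(x,Y)$.

Let $y(x,Y)$ be the average of these $2n+m$ points. Then (a) holds, and each slack of $y(x,Y)$ is at least $1/(2n+m)$ times its maximum over optimal solutions.

For (b), it suffices to find one optimal solution with large free slacks. Put $\theta=h/(n+2)$ and take any representation of $x$. Move each $y^j$, $j\in S_0$, by at most $\theta$ into $[\theta,Y^j-\theta]$, and raise each $s^i$, $i\in I$, by $\theta$. The result represents a point $x'$ with $|x'-x|<h$, so $2x-x'\in\mathcal C_\mu(Y)$. Averaging the representations of $x'$ and $2x-x'$ gives one of $x$ with free slacks at least $\theta/2$. □

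**A tracking rule.** Let $a_t$ count the requests accepted in periods $k,\dots,t+1$. At the start of period $t$, the forecast of total demand is $\hat Y_t=Y-Y_t+EY_t$. The *tracking rule* accepts a request for $j$ in period $t$ if and only if seats are available and

$$y^j(x,\hat Y_t)-a_t^j\ge \tfrac12EY_t^j .$$

The threshold of one half is borrowed from the Bayes selector of Vera and Banerjee (2021). We need the additional fact that the rule preserves the margin.

For constants $\varepsilon>0$ and $t_0\ge1$ chosen below, let $\sigma$ be the smallest integer at least $t_0$ such that

$$\|Y_t-EY_t\|\le\varepsilon t\quad\text{whenever }\sigma\le t\le k.$$

For $t>t_0$, let $B_t$ be the event $\|Y_{t-1}-EY_{t-1}\|>\varepsilon(t-1)$, and let $B_{t_0}$ be the sure event. Then $B_t$ depends only on the last $t-1$ periods. By the definition of $\sigma$ and Hoeffding's inequality,

$$\{\sigma=t\}\subseteq B_t,\qquad P(B_t)\le Ce^{-ct}. \tag{8}$$

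**LEMMA 2.** *There are positive constants $\varepsilon,t_0,\eta$ such that, under the tracking rule, with $y_*=y(x,Y)$,*

*(a) $0\le y_*-a_t\le Y_t$ for $\min\{\sigma,k\}\le t\le k$;*

*(b) if $\sigma\le t\le k$ and $M_\mu(x,Y)\ge t$, then $M_\mu(x-Aa_t,EY_t)\ge\eta t$.*

*Proof.* Part (a) is trivial at $t=k$, so let $\sigma\le t\le k$. First omit the check for available seats. We claim that

$$y_*^j-a_t^j\ge\min\{y_*^j,\ pt/4\},\qquad Y_t^j-(y_*^j-a_t^j)\ge\min\{Y^j-y_*^j,\ pt/4\}. \tag{9}$$

The first inequality is immediate if $j$ has not been accepted. Otherwise, let $t'>t$ be the period of its latest acceptance. Lemma 1(a) gives $\|y_*-y(x,\hat Y_{t'})\|\le C\varepsilon t'$. Therefore

$$y_*^j-a_t^j=y_*^j-a_{t'}^j-1\ge pt'/2-C\varepsilon t'-1\ge pt/4$$

for small $\varepsilon$ and large $t_0$.

The left side of the second inequality is $Y^j-y_*^j$ minus the number of rejections of $j$ so far. If there has been a rejection, the latest in period $t'>t$, this equals

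$$Y_{t'}^j-(y_*^j-a_{t'}^j)-1\ge\tfrac12EY_{t'}^j-C\varepsilon t'-1\ge pt/4.$$

This proves Eq. 9. It follows that $Aa_t\le Ay_*\le x$, so the check for seats changes no decision before period $t$. Part (a) follows.

For (b), take $\varepsilon\le p/2$, so that $Y^j\ge pt/2$ for all $j$. By (a),

$$x-Aa_t=A(y_*-a_t)+(x-Ay_*)$$

is a representation in $\mathcal C_\mu(Y_t)$. By Lemma 1(b) and Eq. 9, its free slacks are at least $ct$. Equation 7 gives $M_\mu(x-Aa_t,Y_t)\ge2\eta t$, with $\eta$ independent of $\varepsilon$. Take $\varepsilon\le\eta$ and apply Eq. 6. □

By part (a), the rule earns at least $v(x,Y)-\bar r\sigma$. With Eq. 8, this recovers the known bound in Eq. 2, uniformly in $x$ and $k$.

**The correction term.** We allow policies to randomize and to discard seats, since neither raises $J_k$. Fix $\mu$. Charge a policy a *loss* of $(f^j)^+$ for rejecting $j$, $(f^j)^-$ for accepting $j$, and $\mu^i$ for each seat on leg $i$ that is discarded or left unsold. This accounting by reduced costs is standard; see, for example, Chen, Li, and Ye (2021).

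By Eq. 4, the total loss over $t$ periods from state $x$ is $L(x,\mu,Y_t)$ minus revenue. In particular,

$$\text{total loss}\le\mu^\top x+\bar rt, \tag{10}$$

and the least expected loss is

$$g_t(x)=L(x,\mu,EY_t)-J_t(x).$$

If $\mu$ is optimal at $(x,Y)$, then Lemma 2(a) and Eq. 5 show that, for $\min\{\sigma,k\}\le t\le k$,

$$\text{the tracking rule incurs no loss before period $t$, and }\ \mu^\top(x-Aa_t)\le\bar rt. \tag{11}$$

Through Lemma 5, let $\mu$ be basic. Let $\Lambda$ be the lattice generated by $A^j$ $(j\in S_+\cup S_0)$ and $e^i$ $(i\in I)$. It has a finite index $q$ in $\mathbb Z^m$, and $q\mathbb Z^m\subseteq\Lambda$. For $u\in\mathbb Z^m$, define

$$\kappa(u)=\min\Bigl\{\sum_j(f^j)^-z^j+\mu^\top s:\ z\in\mathbb Z_+^n,\ s\in\mathbb Z_+^m,\ Az+s\in u+\Lambda\Bigr\}. \tag{12}$$

This is a group problem of the type introduced by Gomory (1965). The minimum is attained with all entries below $q$. The function $\kappa$ is bounded, subadditive, $\Lambda$-periodic, and zero on $\Lambda$. Any sequence of decisions leading from state $w$ to state $w'$ has loss at least $\kappa(w-w')$.

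Now define the $\Lambda$-periodic function

$$\rho_t(x)=\min_{w\in\mathbb Z^m_+}\{\kappa(x-w)+g_t(w)\}. \tag{13}$$

If $w^i>t$, then $g_t(w)=g_t(w-e^i)+\mu^i$, while $\kappa(e^i)\le\mu^i$. So the minimum is attained at some $w$ with $|w|\le t$.

Call an integer point $x$ *$T$-central* if $M_\mu(x,EY_T)\ge\eta T$. Such a point satisfies $\mu^\top x\le\bar rT$, by Eq. 5. Taking $y^j=EY_T^j/2$ on $S_0$ and $s^i=T$ on $I$ in Eq. 7 shows that $\mathcal C_\mu(EY_T)$ contains a cube of side $cT$. After decreasing $\eta$, we may therefore assume that $\eta\le1$ and that every coset of $\Lambda$ contains a $T$-central point for all large $T$.

**LEMMA 3.** *The sequence $\rho_t(x)$ is nondecreasing in $t$, and $0\le\rho_t(x)\le C$.*

*Proof.* Let $w$ attain Eq. 13 with $|w|\le t$. Run a deterministic optimal policy from $w$ for $K\le t$ periods. Let $\ell$ be its loss in these periods and $X$ the state it reaches. For every sequence of requests, $\ell\ge\kappa(w-X)$, and so

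$$W:=\kappa(x-w)+\ell+g_{t-K}(X)-\rho_{t-K}(x)\ge0,\qquad EW=\rho_t(x)-\rho_{t-K}(x). \tag{14}$$

This proves monotonicity.

Next, for large $T$, let $x'\in x+\Lambda$ be $T$-central. By Eq. 6 and Hoeffding's inequality, $\mu$ is optimal at $(x',Y_T)$ except with probability $Ce^{-cT}$. Hence, by Eq. 2,

$$\rho_T(x)\le g_T(x')\le CTe^{-cT}+Ev(x',Y_T)-J_T(x')\le C.\qquad\square$$

We can now define

$$\rho(\mu,x)=\lim_{t\to\infty}\rho_t(x),$$

and we set $\rho(\mu,x)=0$ when $\mu$ is not basic.

Equation 13 concerns a single best starting state. The next lemma shows that a whole box of states in the coset is almost as good. We imitate the optimal policy from the best state and use up surplus seats on a few requests that we hide from it. Hiding requests at random changes their distribution very little.

**LEMMA 4.** *There are positive constants $K_0,c_1$ with the following property. Let $K_0\le K\le t$, $x\in\mathbb Z^m$, and $D=\lfloor c_1K^{1/3}\rfloor$. Then there is $w_1\in\mathbb Z_+^m$ with $|w_1|\le2t$ such that every $w'\in(x+\Lambda)\cap(w_1+[0,D]^m)$ satisfies*

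$$g_t(w')\le2\rho_t(x)-\rho_{t-K}(x)+Cte^{-cK^{1/3}}. \tag{15}$$

*Proof.* We first construct the box. Take $w$ and $W$ as in Eq. 14, and let $(z_0,s_0)$ attain $\kappa(x-w)$ with entries below $q$. Expressing a basis of $\Lambda$ in terms of the listed generators shows that each $u\in\Lambda$ is an integer combination of them with coefficients of absolute value at most $C_0|u|$, for a constant $C_0$. Put $H=\lceil C_0D\rceil$ and

$$w_1=w+Az_0+s_0+H\Bigl(\sum_{j\in S_+\cup S_0}A^j+\sum_{i\in I}e^i\Bigr)\in x+\Lambda .$$

The generators have zero cost in Eq. 12. Thus each $w'$ in the statement can be written as $w'=w+Az+s$, where $z$ and $s$ have integer entries in $[0,q+2H]$ and

$$\sum_j(f^j)^-z^j+\mu^\top s=\kappa(x-w). \tag{16}$$

Choose $c_1$ small and $K_0$ large, so that $q+2H\le pK^{1/3}/2$ and $|w_1|\le2t$.

Starting from $w'$, discard $s$ and simulate the optimal policy from $w$ for $K$ periods. In each period, toss an independent coin with probability $\theta=K^{-2/3}$ of heads.

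- If the coin shows heads, the request is for $j\ge1$, and fewer than $z^j$ requests for $j$ have been hidden, then *hide* this request: accept it, and report an empty period to the simulated policy.
- Otherwise, report the period truthfully and copy the simulated decision.

These decisions are feasible, because hidden requests use only the reserve $Az$. After $K$ periods, discard what remains of the reserve and continue optimally from the simulated state $X$.

The expected number of periods with both heads and a request for $j$ is at least $pK^{1/3}\ge2z^j$. By Chernoff's bound, the reserve is used up except with probability $Ce^{-cK^{1/3}}$, and discarding it costs at most $Ct$. Let $Q$ be the law of the reported sequence. Equation 16 gives

$$g_t(w')\le\rho_{t-K}(x)+E_QW+Cte^{-cK^{1/3}}. \tag{17}$$

It remains to compare $Q$ with the true law $P$ of the $K$ requests. Consider a period with true probabilities $\pi^j$. Given the earlier reports, let $\tilde\pi^j$ be the probabilities of the next report. Then $\tilde\pi^j\in[(1-\theta)\pi^j,\pi^j]$ for $j\ge1$, and $\tilde\pi^0\in[\pi^0,\pi^0+\theta]$. Hence $|\tilde\pi^j/\pi^j-1|\le\theta/p\le1/2$ for large $K_0$.

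It follows that $\log(dQ/dP)$ is a sum of $K$ terms, each at most $2\theta/p$ in absolute value. Under $Q$, each has conditional mean

$$\sum_j\tilde\pi^j\log\frac{\tilde\pi^j}{\pi^j}\le\sum_j\frac{(\tilde\pi^j-\pi^j)^2}{\pi^j}\le\frac{\theta^2}{p^2}.$$

Since $K\theta^2=K^{-1/3}$, these means sum to at most $(\log2)/2$ for large $K_0$. Azuma's inequality then gives $Q(dQ/dP>2)\le e^{-cK^{1/3}}$. Finally, $0\le W\le Ct$ by Eqs. 10 and 14, so

$$E_QW\le2EW+Cte^{-cK^{1/3}}.$$

Combining this with Eqs. 14 and 17 proves Eq. 15. □

The tracking rule can steer any central state into this box. Doing so yields a rate of convergence for $\rho_t$.

**LEMMA 5.** *(a) For all $x$ and $t$, $\ \rho(\mu,x)-\rho_t(x)\le C\varphi(t)$.*

*(b) If $x$ is $T$-central, then $g_T(x)\le\rho(\mu,x)+C\varphi(T)$.*

*Proof.* Let $x$ be $T$-central and $K_0\le K\le t\le\eta T/6$. Take $w_1$ and $D$ from Lemma 4, enlarging $K_0$ so that $t_0\le D\le t$. By Eq. 6,

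$$M_\mu(x-w_1,EY_T-EY_t)\ge\eta T-3t\ge\eta T/2.$$

In particular, $x-w_1\ge0$. Moreover, the event $G$ that $\mu$ is optimal at $(x-w_1,Y_T-Y_t)$ has probability at least $1-Ce^{-cT}$.

Set $w_1$ aside, and treat periods $T,\dots,t+1$ as a separate horizon with capacity $x-w_1$. This horizon satisfies Condition 1; let $\sigma$ refer to it. Use the tracking rule until $D$ of its periods remain. In those $D$ periods, accept exactly the requests in $S_+$, seats permitting. Then reduce each leg $i\in I$ to $w_1^i$ by discarding, and act optimally in the last $t$ periods. There are three cases, all determined before period $t$.

- On $G\cap\{\sigma\le D\}$, Lemma 2(a) and Eq. 11 show that no loss occurs before period $t$. The unsold part of the hindsight solution consists of at most $D$ units of itineraries in $S_0$. The state reached therefore lies in $(x+\Lambda)\cap(w_1+[0,D]^m)$, and Lemma 4 applies.
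- On $G\cap\{\sigma>D\}$, apply Eq. 11 when $\min\{\sigma,T-t\}$ periods of the separate horizon remain. By Eq. 10, the total loss is at most $C(t+\sigma)$. By Eq. 8, this case contributes at most $Cte^{-cD}$ in expectation.
- Outside $G$, the loss is at most $2\bar rT$, which contributes at most $CTe^{-cT}$.

Together these give

$$\rho_T(x)\le g_T(x)\le2\rho_t(x)-\rho_{t-K}(x)+Cte^{-cK^{1/3}}. \tag{18}$$

Let $T\to\infty$ along central points of a fixed coset, and write $\gamma_t=\rho(\mu,x)-\rho_t(x)$. Equation 18 becomes

$$\gamma_t\le\tfrac12\gamma_{t-K}+Cte^{-cK^{1/3}},\qquad K_0\le K\le t.$$

For large $t$, take $K=\lceil t^{3/4}\rceil$ and apply this inequality $\lfloor t/K\rfloor$ times. We obtain

$$\gamma_t\le C2^{-\lfloor t/K\rfloor}+Cte^{-ct^{1/4}}\le C\varphi(t),$$

which is (a). For (b), take $t=\lfloor\eta T/6\rfloor$ and $K=\lfloor t/2\rfloor$ in Eq. 18, and use (a). Bounded values of $t$ and $T$ are covered by enlarging $C$. □

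We now let the dual vector be the random one that RLP samples.

**LEMMA 6.** *For all $k\ge1$ and $x\in\mathbb Z_+^m$,*

$$\bigl|J_k(x)-E[v(x,Y)-\rho(\mu(x,Y),x)]\bigr|\le C\,E\varphi(M(x,Y)).$$

*Proof.* Let $\tau$ be the largest $t\in\{0,\dots,k\}$ such that $M_\mu(x,Y-Y_t)\ge2t$ for some basic $\mu$. The vector $Y-Y_t$ is known at the start of period $t$, so $\tau$ is a stopping time. Since $\|Y_t\|\le t$, Eq. 6 gives

$$\tau\ge\lfloor M(x,Y)/3\rfloor. \tag{19}$$

If $\tau\ge1$, Eq. 6 also gives $M_\mu(x,Y)\ge\tau$, whatever the remaining requests are. Thus $\mu(x,Y)$ is known when $\tau$ periods remain. This is trivially true for $\tau=0$ as well.

Measure all losses with $\mu=\mu(x,Y)$. Consider a policy that incurs loss $\ell$ before period $\tau$, reaches state $X$, and then acts optimally. Conditional on the history at that time, the expectation of $v(x,Y)$ minus its revenue is

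$$\Psi=\ell+g_\tau(X).$$

First take an optimal policy. If $\tau\ge1$, then Lemma 5(a) gives

$$\Psi\ge\kappa(x-X)+g_\tau(X)\ge\rho_\tau(x)\ge\rho(\mu,x)-C\varphi(\tau).$$

The final bound also holds for $\tau=0$, because $\Psi\ge0$ and $\rho$ is bounded. Hence

$$Ev(x,Y)-J_k(x)\ge E\rho(\mu(x,Y),x)-CE\varphi(\tau).$$

For the reverse inequality, use the tracking rule before period $\tau$. Suppose $\sigma\le\tau$. Then Eq. 11 gives $\ell=0$, and hence $X\in x+\Lambda$. By Lemma 2(b), $X$ is $\tau$-central, so Lemma 5(b) gives $\Psi\le\rho(\mu,x)+C\varphi(\tau)$. If instead $\sigma>\tau$, then Eqs. 10 and 11, applied at time $\min\{\sigma,k\}$, give $\Psi\le2\bar r\sigma$.

The event $\{\tau<t\}$ is determined before period $t$, so it is independent of $B_t$. By Eq. 8,

$$E[\sigma\mathbf 1_{\{\sigma>\tau\}}]\le\sum_{t\ge t_0}t\,P(B_t)P(\tau<t)\le CEe^{-c\tau}\le CE\varphi(\tau).$$

Therefore

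$$Ev(x,Y)-J_k(x)\le E\rho(\mu(x,Y),x)+CE\varphi(\tau).$$

Equation 19 completes the proof. □

The last lemma shows that small margins are rare. We use the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. If $k$ independent integer random variables each have all atoms at most $1-p$, then every atom of their sum is at most an absolute constant times $(pk)^{-1/2}$.

**LEMMA 7.** $\ E\varphi(M(x,Y))\le C\bigl(k^{-1/2}+\varphi(\delta(x))\bigr).$

*Proof.* Let $0\le h<\min\{k,\delta(x)\}$, and suppose $M(x,Y)\le h$. With $\mu=\mu(x,Y)$, there is a boundary point $x'$ of $\mathcal C_\mu(Y)$ with $|x'-x|\le h$. Write $x'=Ay+s$ as in Eq. 5.

The vectors $A^j$ with $0<y^j<Y^j$ and $e^i$ with $s^i>0$ cannot span $\mathbb R^m$, since $x'$ would then be interior. Add unit vectors until they span a hyperplane, and let $d$ be a primitive integer normal to it. Only finitely many $d$ arise in this way. We have

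$$d^\top x'=\sum_{j\in S}Y^jd^\top A^j,\qquad S=\{j:\ y^j>0,\ d^\top A^j\ne0\}.$$

The set $S$ is nonempty, for otherwise $x'$ lies in the hyperplane and $\delta(x)\le h$.

For each fixed pair $(d,S)$, the displayed sum is a sum of $k$ independent integer variables, one per period. Each is zero with probability at least $p$ and nonzero with probability at least $p$. The sum therefore lies within $\|d\|h$ of $d^\top x$ with probability at most $C(h+1)k^{-1/2}$. A union bound over $(d,S)$ gives

$$P(M(x,Y)\le h)\le C(h+1)k^{-1/2}.$$

Integrating against $-d\varphi(h)$ bounds $E\varphi(M(x,Y))$ by $Ck^{-1/2}+\varphi(\min\{k,\delta(x)\})$, which suffices. □

For integer $u$, define

$$b_k(x,u)=E\bigl[\rho(\mu(x,Y),x)-\rho(\mu(x,Y),x+u)\bigr].$$

**THEOREM 1.** *Suppose Condition 1 holds. There are positive constants $c,C,C'$, depending only on $(A,r,p)$, such that for all $k\ge1$, $x\in\mathbb Z_+^m$, and $u\in\{-1,0,1\}^m$ with $x+u\ge0$,*

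$$\begin{aligned}\bigl|J_k(x+u)-J_k(x)-u^\top E\mu(x,Y)-b_k(x,u)\bigr|&\le C\,Ee^{-cM(x,Y)^{1/4}}\\&\le C'\Bigl(k^{-1/2}+e^{-c\,\delta(x)^{1/4}}\Bigr).\end{aligned} \tag{20}$$

*If Condition 2 also holds, then $b_k(x,u)=0$. In particular, Eq. 3 then holds for every itinerary $j$ with $A^j\le x$.*

*Proof.* Apply Lemma 6 at $x+u$ and at $x$, and subtract. Both errors are at most $CE\varphi(M(x,Y))$, because $M(x+u,Y)\ge M(x,Y)-1$.

When $M(x,Y)>1$, we have

$$\mu(x+u,Y)=\mu(x,Y),\qquad v(x+u,Y)-v(x,Y)=u^\top\mu(x,Y).$$

The complementary event has probability at most $CE\varphi(M(x,Y))$. On it, the difference in $v$, the dual prices, and $\rho$ are all bounded. This proves the first inequality, and Lemma 7 gives the second.

Under Condition 2, every basis formed from columns of $A$ and unit vectors has determinant $\pm1$. Hence $\Lambda=\mathbb Z^m$ for every basic $\mu$, and $\rho(\mu,\cdot)$ is constant. Thus $b_k=0$, and $u=-A^j$ gives Eq. 3. □

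Because the sampled prices are bounded, using $N$ independent samples adds at most $CN^{-1/2}$ to the root mean square error. Under both conditions, $N=k$ samples therefore estimate every displacement cost with error $O(k^{-1/2})$ whenever $\delta(x)\ge C(\log k)^4$.

The theorem also holds if sampled demands are made continuous by adding a uniform vector on $[0,1]^n$. By Eq. 6, this leaves the dual prices unchanged whenever $M(x,Y)>n$.

### 2.2 Examples of Sharpness

Both examples use the totally unimodular matrix

$$A=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix}.$$

Since $A^3=A^1+A^2$, every vector $\mu$ of bid prices satisfies

$$\max_j\bigl|\Delta_k^j(x)-\mu^\top A^j\bigr|\ge\tfrac13\bigl|\Delta_k^1(x)+\Delta_k^2(x)-\Delta_k^3(x)\bigr|. \tag{21}$$

First, we show that the rate $k^{-1/2}$ is best possible. Let $r=(1,1,1)$ and $(p_t^0,p_t^1,p_t^2,p_t^3)=(0.2,0.1,0.3,0.4)$. For $k$ a multiple of 10, consider

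$$x_h=(0.3k,\ 0.5k+h),\qquad h=0,\dots,H,\qquad H=\lceil\sqrt k\,\rceil .$$

Here $\delta(x_h)\ge0.1k$. Except with exponentially small probability, $0<x_h^i-Y^i<Y^3$ for $i=1,2$. The unique dual solution is then $(1,0)$ if $Y^2-Y^1<0.2k+h$, and $(0,1)$ if the strict reverse inequality holds.

The variable $Y^2-Y^1$ has mean $0.2k$ and variance $0.36k$. With $\Phi$ the standard normal distribution function, Theorem 1 and the central limit theorem give

$$\Delta_k^1(x_0)\to\tfrac12,\qquad\Delta_k^1(x_H)\to\Phi(5/3)>\tfrac12 .$$

So, for large $k$, some $h\in\{1,\dots,H\}$ satisfies

$$\Delta_k^1(x_h)+\Delta_k^2(x_h)-\Delta_k^3(x_h)=\Delta_k^1(x_h)-\Delta_k^1(x_{h-1})\ge ck^{-1/2}.$$

By Eq. 21, every vector of bid prices has error at least $ck^{-1/2}$ at this state.

The same example separates RLP from DLP. At $x_1$, the unique DLP prices are $(1,0)$, whereas $\Delta_k^1(x_1)\to1/2$. The DLP error on itinerary 1 thus tends to $1/2$, while the RLP bias is $O(k^{-1/2})$.

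Next, we show that the term involving $\delta(x)$ cannot be dropped, by adapting an example of Talluri and van Ryzin (1999). Let $r=(1,1,100)$, let all four probabilities be $1/4$, and let $x^1=x^2=\lfloor k/10\rfloor$. Then $\delta(x)=0$.

Each demand exceeds the capacity except with exponentially small probability. Up to $o(1)$, it is therefore optimal at $x$ and its neighbors to sell as many through tickets as capacity allows, and to sell any remaining seat locally. Hence $\Delta_k^1(x)\to99$, $\Delta_k^2(x)\to99$, and $\Delta_k^3(x)\to100$. By Eq. 21, every vector of bid prices has error at least $98/3-o(1)$.

## 3. SOME COMMENTS ON THE NONUNIMODULAR CASE

Without Condition 2, the term $b_k$ reflects the indivisibility of seats. We show that it cannot be omitted on any such network, but that it disappears for suitable blocks of seats.

### 3.1 Necessity of Total Unimodularity

**PROPOSITION 1.** *Suppose Condition 1 holds and $A$ is not totally unimodular. Then there are positive fares, a leg $i$, and capacities $x_k$ with $\delta(x_k)\ge ck$ for large $k$, such that*

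$$\lim_{k\to\infty}\Bigl(E\mu^i(x_k,Y)-\bigl[J_k(x_k+e^i)-J_k(x_k)\bigr]\Bigr)\ge\tfrac12 .$$

*Consequently, Eq. 20 holds without the term $b_k$ for all positive fares if and only if $A$ is totally unimodular.*

*Proof.* Take a square submatrix, with rows $R$ and columns $S$, whose determinant has absolute value at least 2. Let $\mu$ be the indicator vector of $R$. Set $r^j=\mu^\top A^j$ for $j\in S$, and $r^j=1/2$ otherwise.

Then $S_0=S$, the set $I$ is the complement of $R$, and itineraries in $S_+$ use only legs in $I$. So $\mu$ is basic, and the index of $\Lambda$ is the absolute value of the determinant. Choose $e^i\notin\Lambda$.

The state $w=t\sum_{l\in I}e^l$ lies in $\Lambda$. Accepting exactly the requests in $S_+$ shows that $g_t(w)=0$, so $\rho(\mu,0)=0$. On the other hand, every solution of Eq. 12 for $u=e^i$ uses an itinerary in $S_-$ or a seat in $R$, at cost at least $1/2$. Since $g_0(w')=\mu^\top w'\ge\kappa(w')$ for all $w'\in\mathbb Z^m_+$,

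$$\rho(\mu,e^i)\ge\rho_0(e^i)\ge\kappa(e^i)\ge\tfrac12 .$$

The set $\mathcal C_\mu(EY)$ contains a cube of side $ck$, and $\delta$ is the distance to finitely many hyperplanes. For large $k$, we can therefore choose $x_k\in\Lambda$ with both $M_\mu(x_k,EY)$ and $\delta(x_k)$ at least $ck$, after decreasing $c$. Then $P(\mu(x_k,Y)=\mu)\to1$, so $b_k(x_k,e^i)\to-\rho(\mu,e^i)$. Theorem 1 gives the result. □

### 3.2 Blocks of Seats

Let $q_A$ be the least common multiple of the absolute values of the nonzero subdeterminants of $A$.

**PROPOSITION 2.** *Under Condition 1, for all $k\ge1$, $x\in\mathbb Z_+^m$, and $u\in\{-1,0,1\}^m$ with $x+q_Au\ge0$,*

$$\Bigl|\frac{J_k(x+q_Au)-J_k(x)}{q_A}-u^\top E\mu(x,Y)\Bigr|\le C\Bigl(k^{-1/2}+e^{-c\,\delta(x)^{1/4}}\Bigr).$$

*Proof.* By Cramer's rule, $q_A\mathbb Z^m\subseteq\Lambda$ for every basic $\mu$. Hence $b_k(x,q_Au)=0$. Repeat the proof of Theorem 1 with $q_Au$ in place of $u$, splitting on the event $M(x,Y)>q_A$. □

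## 4. CONCLUSIONS

For independent requests with probabilities bounded below, and capacities away from the exceptional hyperplanes, RLP estimates the marginal values of the optimal dynamic program. On totally unimodular networks it does so seat by seat, at the best worst-case rate available to any bid prices. On other networks it does so for blocks of a fixed size, and Theorem 1 identifies the remaining bias for a single seat.

These results concern the accuracy of the prices, and they do not by themselves bound the revenue lost by using them. Our constants may grow quickly with the size of the network, and we do not claim that the exponent $1/4$ is best possible. It would be useful to obtain a similar expansion near the exceptional hyperplanes, and for demand that is correlated over time.

## REFERENCES

A. Arlotto and I. Gurvich, "Uniformly Bounded Regret in the Multisecretary Problem," *Stochastic Systems* **9**, 231–260 (2019).

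O. Besbes, Y. Kanoria, and A. Kumar, "Dynamic Resource Allocation: Algorithmic Design Principles and Spectrum of Achievable Performances," arXiv:2205.09078 (2022).

P. Bumpensanti and H. Wang, "A Re-Solving Heuristic with Uniformly Bounded Loss for Network Revenue Management," *Management Sci.* **66**, 2993–3009 (2020).

G. Chen, X. Li, and Y. Ye, "An Improved Analysis of LP-Based Control for Revenue Management," arXiv:2101.11092 (2021).

R. E. Gomory, "On the Relation between Integer and Noninteger Solutions to Linear Programs," *Proc. Natl. Acad. Sci. USA* **53**, 260–265 (1965).

S. Kunnumkal, K. Talluri, and H. Topaloglu, "A Randomized Linear Programming Method for Network Revenue Management with Product-Specific No-Shows," *Transportation Sci.* **46**, 90–108 (2012).

M. Li and J. Zhang, "A First-Order Learning Algorithm for Online Resource Allocation with Constant Regret," arXiv:2609.05895 (2026).

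O. L. Mangasarian and T.-H. Shiau, "Lipschitz Continuity of Solutions of Linear Inequalities, Programs and Complementarity Problems," *SIAM J. Control Optim.* **25**, 583–595 (1987).

B. A. Rogozin, "An Estimate for Concentration Functions," *Theory Probab. Appl.* **6**, 94–97 (1961).

B. C. Smith and C. W. Penn, "Analysis of Alternative Origin–Destination Control Strategies," *AGIFORS Symposium Proceedings* **28** (1988).

K. Talluri and G. van Ryzin, "A Randomized Linear Programming Method for Computing Network Bid Prices," *Transportation Sci.* **33**, 207–216 (1999).

G. Terça and D. Wozabal, "Envelope Theorems for Multistage Linear Stochastic Optimization," *Opns. Res.* **69**, 1608–1629 (2021).

H. Topaloglu, "On the Asymptotic Optimality of the Randomized Linear Program for Network Revenue Management," *European J. Oper. Res.* **197**, 884–896 (2009).

A. Vera and S. Banerjee, "The Bayesian Prophet: A Low-Regret Framework for Online Decision Making," *Management Sci.* **67**, 1368–1391 (2021).
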